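# How Far Is Directed Effective Resistance from a Metric? Sharp Exponents for Graphs Built from Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Young, Scardovi and Leonard extended effective resistance to directed graphs by means of a Lyapunov equation. They showed that its square root is a metric, although the resistance itself need not be. We measure this failure for connected graphs that are weighted sums of directed cycles of length at most $\ell$, where $\ell=2$ is the undirected case. For each fixed $\ell\ge3$, the worst-case factor separating directed resistance from the closest metric, over such graphs with at most $N$ nodes, is $(\log N)^{2-4/\ell+o(1)}$. The worst-case ratio between directed resistance and the electrical resistance of the symmetrized graph is $(\log N)^{1-2/\ell+o(1)}$, in either direction. The upper bounds allow arbitrary weights. The lower bounds are attained by graphs with unit weights and large degrees. In particular, no power of the resistance above $1/2$ stays within a constant factor of a metric, even on graphs made of undirected edges and directed triangles.

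## I. Introduction

Effective resistance plays two roles in an undirected network. It is a distance between nodes [1], and it is proportional to the stationary variance of the disagreement between two agents running a noisy consensus protocol. Together, these facts allow the disagreement between distant agents to be bounded by adding variances along a path.

Young, Scardovi and Leonard [2] used the second role to define an effective resistance $r$ on directed graphs. They proved that $\sqrt r$ is a metric on every connected digraph, and gave a three-node example in which $r$ violates the triangle inequality. Their theorem implies that $r$ is within a factor $N-1$ of a metric on $N$ nodes. Their example is not even strongly connected, so one may hope for much more when the graph is close to undirected. Indeed, on directed paths and cycles, $r$ equals the electrical resistance $R$ of the symmetrized graph [3].

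Later work has related directed and undirected networks in several ways. Fitch [4] represented $r$ exactly by an undirected graph, but with possibly negative weights, so that no triangle inequality follows. Different definitions of resistance do give metrics on balanced digraphs [5], [6], but do not in general describe the variances. For discrete-time consensus, Yonaiyama and Sato [7] bounded a cost averaged over all nodes by electrical resistances, with a lower bound under a commutation assumption. None of these results determines how far the individual values of $r$ can be from a metric.

Here we answer this question, to the leading exponent, for graphs that are sums of directed cycles of length at most $\ell$. Bounded cycle length is a standard hypothesis for extending estimates from reversible to nonreversible Markov chains [8]. For fixed $\ell\ge3$, we show that the worst-case values of $r/R$ and $R/r$ are both $(\log N)^{1-2/\ell+o(1)}$, and that the worst-case distortion from any metric is the square of this quantity. The factor $N-1$ therefore improves to a power of $\log N$, and that power cannot be lowered. A single construction gives all the lower bounds. It contains a long sequence of nodes along which resistance grows quadratically, the fastest growth that the theorem of [2] permits.

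The comparison of $r$ with $R$ is a finite-dimensional relative of Kato's square root problem. We borrow the combination of a Toeplitz matrix with geometrically separated scales from McIntosh's counterexample to that problem [9], [10]. Logarithmic losses in the functional calculus of general sectorial operators are studied in [11]. The examples in those works are abstract operators. We need a graph Laplacian, a test vector supported on two nodes, and the exact exponent for each cycle length.

Section II fixes notation and Section III proves the upper bounds. Section IV gives the construction and deduces the sharp exponents. Section V lists what remains open.

## II. Background and notation

A graph $\mathcal G$ has nonnegative edge weights $a_{k,j}$, no loops, out-degrees $d_k=\sum_j a_{k,j}$ and Laplacian $L=\operatorname{diag}(d_k)-[a_{k,j}]$. It is *connected* if some node is reachable from all others, and *balanced* if $L^T\mathbf 1=\mathbf 0$. A connected balanced graph is strongly connected. Its *reversal* has Laplacian $L^T$, and its *symmetrization* has Laplacian $S=(L+L^T)/2$.

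For such a graph, $L$ and $L^T$ preserve $\mathbf 1^\perp$, and their inverses and resolvents are taken on this subspace or its complexification. With $\mathbf b=\mathbf e_k-\mathbf e_j$, the effective resistance of [2] is

$$
r_{k,j}=2\int_0^\infty\|e^{-tL^T}\mathbf b\|^2dt=\frac2\pi\int_0^\infty\|(i\omega+L^T)^{-1}\mathbf b\|^2d\omega. \tag{1}
$$

The first expression is the integral form of the Lyapunov definition, and the second follows from Plancherel's theorem. The electrical resistance $R_{k,j}=\mathbf b^TS^{-1}\mathbf b$ is a metric [1]. By Cauchy–Schwarz,

$$
|\mathbf u^*\mathbf b|^2\le R_{k,j}\,\mathbf u^*S\mathbf u. \tag{2}
$$

**Definition 1.** The class $\mathcal C_\ell$ consists of the connected graphs whose Laplacians are positive linear combinations of Laplacians of simple directed unit-weight cycles of length at most $\ell$.

These graphs are balanced, and $\mathcal C_2$ is the class of connected undirected graphs. From now on $\ell\ge3$ is fixed, and

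$$
\gamma=1-\frac2\ell,\qquad \theta=\frac{\pi\gamma}{2}.
$$

The Laplacian of a cycle of length $h$ is normal, with eigenvalues $1-e^{2\pi i s/h}$ for $0\le s<h$. Summing over cycles shows that, on $\mathcal C_\ell$,

$$
|\operatorname{Im}\mathbf u^*L\mathbf u|\le\tan\theta\;\mathbf u^*S\mathbf u\quad\text{for all complex }\mathbf u. \tag{3}
$$

**Definition 2.** The *distortion* $\Delta(\mathcal G)$ is the least $\Delta$ for which some metric $\mathrm d$ on the nodes satisfies $\mathrm d\le r\le\Delta\,\mathrm d$.

The *walk* on a graph steps from $k$ to $j$ with probability $a_{k,j}/d_k$. To *eliminate* a set of nodes is to take the Schur complement of $L$ onto the remaining nodes (Kron reduction; see [6]). The result is again a Laplacian. Its weight from $k$ to $j\ne k$ is $d_k$ times the probability that the next retained node visited by the walk from $k$ is $j$. For balanced graphs, elimination commutes with reversal.

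We also use Sparre Andersen's identity [12, Section XII.7]. Let $F$ be a nonnegative measure on $\mathbb Z$ of mass less than one. Consider the walk from $0$ with steps distributed according to $F$, killed at each step with the missing probability. The probability that it is killed before visiting $[0,\infty)$ at a positive time is

$$
\exp\Big(-\sum_{h\ge1}\frac1hF^{*h}\big([0,\infty)\big)\Big). \tag{4}
$$

Norms are Euclidean or operator norms, and $\langle f,g\rangle=g^*f$. The letters $c$ and $C$ denote positive constants that may change between occurrences. We write $f\asymp g$ for $cg\le f\le Cg$.

## III. A comparison with electrical resistance

Arbitrary edge weights can produce a very wide range of time scales. The first lemma shows that only a window of logarithmic width matters for a given pair of nodes.

**Lemma 1.** *Let $\mathcal G\in\mathcal C_\ell$ have $N$ nodes, and let $k\ne j$. Put $R=R_{k,j}$, $\mathcal I=[1/(NR),1/R]$ and $\mathbf u(\omega)=(i\omega+L^T)^{-1}\mathbf b$. Then*

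$$
\int_{(0,\infty)\setminus\mathcal I}\|\mathbf u(\omega)\|^2d\omega\le6R\sec^2\theta.
$$

*Proof.* By (3), $\|(i\omega+L^T)^{-1}\|\le\omega^{-1}\sec\theta$. The frequencies above $1/R$ therefore contribute at most $2R\sec^2\theta$.

The vector $\mathbf u(0)$ is harmonic for the reversal away from $k$ and $j$, so its extreme entries occur at these two nodes. Their difference is $\mathbf u(0)^T\mathbf b=\mathbf u(0)^TS\mathbf u(0)$, which is at most $R$ by (2). The entries sum to zero, so $\|\mathbf u(0)\|^2\le NR^2$. Moreover,

$$
\mathbf u(\omega)=\mathbf u(0)-i\omega(i\omega+L^T)^{-1}\mathbf u(0).
$$

Hence the frequencies below $1/(NR)$ contribute at most $(1+\sec\theta)^2R$. ∎

Inside the window we use an analytic family of matrices, in the manner of Stein interpolation [13].

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C=C(\ell,\varepsilon)$ such that every $\mathcal G\in\mathcal C_\ell$ with $N\ge2$ nodes satisfies*

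$$
\frac{R_{k,j}}{C(\log N)^{\gamma+\varepsilon}}\le r_{k,j}\le C(\log N)^{\gamma+\varepsilon}R_{k,j}\quad\text{for all }k,j.
$$

*Proof.* We may assume that $k\ne j$ and $\gamma+\varepsilon<1$. Keep the notation of Lemma 1. By (3), on $\mathbf 1^\perp$ we can write

$$
L^T=S^{1/2}(I+i\tan\Theta)S^{1/2},\qquad \Theta=\Theta^*,\quad\|\Theta\|\le\theta.
$$

Put $T=S^{1/2}(\cos\Theta)^{-1/2}$ and $L_z=Te^{iz\Theta}T^*$. Then $L_1=L^T$ and $TT^*\succeq S$. Consider the strip $z=s+it$ with $0\le s\le s_1$, where $s_1=1/(\gamma+\varepsilon)>1$. Since $s_1\theta<\pi/2$, the Hermitian part of $L_z$ is positive definite there. Thus $\mathbf u_z(\omega)=(i\omega+L_z)^{-1}\mathbf b$ is analytic in $z$.

Write $\mathbf u=\mathbf u_z(\omega)$ and $a=\mathbf u^*Te^{-t\Theta}T^*\mathbf u$, so that $a\ge e^{-\theta|t|}\mathbf u^*S\mathbf u$. We have

$$
i\omega\|\mathbf u\|^2+\mathbf u^*L_z\mathbf u=\mathbf u^*\mathbf b,\qquad|\mathbf u^*L_z\mathbf u|\le a.
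$$

Taking real parts and using (2) gives

$$
a\cos(s_1\theta)\le|\mathbf u^*\mathbf b|\le(e^{\theta|t|}Ra)^{1/2}.
$$

Consequently $a$, $|\mathbf u^*\mathbf b|$ and $\omega\|\mathbf u\|^2$ are all at most $Ce^{\theta|t|}R$. Throughout the strip, therefore,

$$
\int_{\mathcal I}\|\mathbf u_z(\omega)\|^2d\omega\le Ce^{\theta|t|}R\log N.
$$

On the line $s=0$, the matrix $L_z$ is Hermitian and $L_z\succeq e^{-\theta|t|}S$. Diagonalizing it gives the better bound

$$
\int_0^\infty\|\mathbf u_z(\omega)\|^2d\omega=\frac\pi2\,\mathbf b^TL_z^{-1}\mathbf b\le\frac\pi2e^{\theta|t|}R.
$$

Apply Hadamard's three-lines theorem to the bounded analytic function $z\mapsto e^{(z-1)^2}\mathbf u_z$, with values in $L^2(\mathcal I;\mathbb C^N)$. At $z=1$ it yields

$$
\int_{\mathcal I}\|\mathbf u_1(\omega)\|^2d\omega\le CR(\log N)^{1/s_1}.
$$

Together with Lemma 1 and (1), this proves the upper bound.

For the lower bound, let $\hat r$ denote effective resistance in the reversal. The Hermitian part of $(I+i\tan\Theta)^{-1}$ is $\cos^2\Theta$, so

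$$
R\cos^2\theta\le\mathbf b^TL^{-1}\mathbf b=2\int_0^\infty\langle e^{-tL}\mathbf b,e^{-tL^T}\mathbf b\rangle\,dt\le\sqrt{r_{k,j}\hat r_{k,j}}.
$$

The reversal also belongs to $\mathcal C_\ell$, and the upper bound for $\hat r_{k,j}$ completes the proof. ∎

## IV. Sharpness of the comparison

Our construction uses a graph, called a *plate*, that is attached to the rest of a network at a single node. Once its time scales are separated, a plate damps the fluctuations at that node, while its reversal amplifies them. Sections IV-A and IV-B build the plate, and Section IV-C shows how to impose time scales. In Section IV-D we place fast damping plates along a path and a slow amplifying plate at its end.

### A. Short cycles bias the boundary of a half-plane

We start with a small graph in the complex plane whose coordinate vector nearly attains equality in (3).

**Lemma 2.** *For each $\varepsilon\in(0,\gamma)$ there is a graph in $\mathcal C_\ell$, with rational cycle weights, on a lattice square $\mathcal B=\{s+it:s,t\in\{0,\dots,\sigma\}\}$, whose Laplacian $\Lambda$ and coordinate vector $\zeta=(z)_{z\in\mathcal B}$ satisfy*

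$$
\zeta^T\Lambda\zeta=0,\qquad \arg(\zeta^*\Lambda\zeta)=\frac{\pi\beta}{2} \tag{5}
$$

*for some $\beta\in(\gamma-\varepsilon,\gamma]$.*

*Proof.* For a clockwise cycle around a regular $\ell$-gon, $\zeta^*\Lambda\zeta$ is a positive multiple of $1-e^{-2\pi i/\ell}$, which has argument $\theta$. The value is unchanged by translations and rotations.

Take a large such polygon and round its vertices to lattice points. Place the resulting cycle and its rotation by $90^\circ$ in a common lattice square. Then add all horizontal and vertical undirected edges of the square, with one small rational weight. The argument can be made arbitrarily close to $\theta$, and is at most $\theta$ by (3).

Finally, $\zeta^T\Lambda\zeta=\frac12\sum a_{z,z'}(z-z')^2$. In this sum the two polygons cancel, as do the horizontal and vertical edges. ∎

Fix this graph and call it the *cell*. Except in Section IV-C, constants now depend only on the cell. Put $\lambda=\zeta^*\Lambda\zeta$ and $[f]^2=\operatorname{Re}\langle\Lambda f,f\rangle$. Since the cell is connected and balanced,

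$$
[f]\asymp\max_{z,z'\in\mathcal B}|f(z)-f(z')|,\qquad|\langle\Lambda f,g\rangle|\le C[f][g]. \tag{6}
$$

For a large integer $P$, set

$$
\rho=1-1/P=e^{-\delta},\qquad\eta=\kappa/P^2,
$$

where $\kappa$ is an integer constant chosen in Lemma 3. We always take $\delta$ sufficiently small.

Let $\mathbb H=\{x+iy:x,y\in\mathbb Z,\ y\ge0\}$. For every $z=x+iy\in\mathbb H$, put a copy of the cell on $z+\mathcal B$, with its weights multiplied by $\rho^{2x}$. Weights of overlapping edges are added. Also join $z$ to an extra node, the *hub*, by an undirected edge of weight $\eta\rho^{2x}$.

The in-degree and out-degree of $z$ both equal $d_z\asymp\rho^{2x}$. We kill the walk when it reaches the hub, which happens with probability at least $c\delta^2$ at each step. The law of the walk is invariant under horizontal translations.

**Lemma 3.** *If $\kappa$ is a sufficiently large constant, the expected number of visits to $z'=x'+iy'$ by the walk from $z=x+iy$ satisfies*

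$$
G(z,z')\le C\delta^{-2}\rho^{x'-x}e^{-2\delta|z-z'|}.
$$

*The same bound holds for the reversal.*

*Proof.* We use the Combes–Thomas argument [14]. Restrict the Laplacian to the rows and columns in $\mathbb H$, and multiply it on both sides by $\operatorname{diag}(\rho^{-x})$. The resulting bounded operator $\tilde L$ on square-summable functions satisfies

$$
\langle\tilde Lf,g\rangle=\sum_{z\in\mathbb H}\langle\Lambda f_z,g_z\rangle+\eta\langle f,g\rangle,\qquad f_z(s+it)=e^{\delta s}f(z+s+it). \tag{7}
$$

By Cauchy–Schwarz and balance, the matrix $[a_{z,z'}/\sqrt{d_zd_{z'}}]$ on $\mathbb H$ has norm at most $1-c\delta^2$. Its Neumann series shows that $\tilde L$ is invertible and that

$$
G(z,z')=d_{z'}\rho^{-x-x'}\tilde L^{-1}(z,z').
$$

Let $\phi$ be a bounded, real, $2\delta$-Lipschitz function on $\mathbb H$. In the expression (7) for $\langle\tilde Le^{-\phi}f,e^{\phi}f\rangle$, the term at $z$ equals $\langle\Lambda(f_z+g),f_z+g'\rangle$ with $\|g\|,\|g'\|\le C\delta\|f_z\|$. By (6), its real part is at least

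$$
[f_z]^2-C\delta[f_z]\|f_z\|-C\delta^2\|f_z\|^2\ge-C\delta^2\|f_z\|^2.
$$

These constants do not depend on $\kappa$. For large $\kappa$, summing gives $\operatorname{Re}\langle\tilde Le^{-\phi}f,e^\phi f\rangle\ge\delta^2\|f\|^2$. Hence $\|e^\phi\tilde L^{-1}e^{-\phi}\|\le\delta^{-2}$, and the choice $\phi=2\delta\min(|\cdot-z'|,|z-z'|)$ proves the claim. The same proof applies with $\Lambda^T$ in place of $\Lambda$. ∎

Let $p$ be the probability that the walk from $0$ is killed before visiting the boundary half-line $\{0,1,2,\dots\}$ at a positive time. Define $\hat p$ in the same way for the reversal. The next lemma converts the angle in (5) into an exponent. Its continuum analogue is the dependence of exponents on the reflection angle for obliquely reflected Brownian motion [15].

**Lemma 4.** $p/\hat p\asymp\delta^{-\beta}$.

*Proof.* We first express the ratio as the integral of a phase. Let $F(n)$ be the probability that the walk from $0$ first returns to the boundary $\mathbb Z$ at $n$, and define $\hat F$ for the reversal. Reversing paths gives $\hat F(n)=\rho^{2n}F(-n)$. With $\tilde F(n)=\rho^{-n}F(n)$, we therefore have

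$$
F(n)=\rho^n\tilde F(n),\qquad\hat F(n)=\rho^n\tilde F(-n).
$$

Since $\tilde F(n)^2=F(n)\hat F(-n)$, the mass of $\tilde F$ is less than one. Define

$$
\psi(\xi)=1-\sum_n\tilde F(n)e^{in\xi},\qquad c_n=\sum_{h\ge1}\frac1h\tilde F^{*h}(n).
$$

Then $|\arg\psi|<\pi/2$ and $\log\psi=-\sum_nc_ne^{in\xi}$. In particular, $\arg\psi=\sum_{n\ge1}(c_{-n}-c_n)\sin n\xi$. Applying (4) to $F$ and $\hat F$ yields

$$
\log\frac p{\hat p}=\sum_{n\ge1}\rho^n(c_{-n}-c_n)=\frac2\pi\int_0^\pi\arg\psi(\xi)\,\mathcal K(\xi)\,d\xi, \tag{8}
$$

where

$$
\mathcal K(\xi)=\sum_{n\ge1}\rho^n\sin n\xi=\frac{\sin\xi}{2(\cosh\delta-\cos\xi)}.
$$

We claim that

$$
\arg\psi(\xi)=\frac{\pi\beta}2+O(\tau),\qquad\tau=\sqrt\xi+\delta/\xi,\quad0<\xi\le\pi. \tag{9}
$$

We have $0\le\mathcal K\le C\xi/(\xi^2+\delta^2)$, so $\int_0^\pi\tau\mathcal K\,d\xi=O(1)$. Also $\int_0^\pi\mathcal K\,d\xi=\log\coth(\delta/2)$. Thus (8) and (9) give $\log(p/\hat p)=\beta\log(1/\delta)+O(1)$, as required.

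It suffices to prove (9) when $\tau$ is small. For square-summable sequences on $\{0,1,\dots\}$, define

$$
(T_yv)(s+it)=e^{(\delta+i\xi)s}v(y+t),\qquad
\mathfrak a(u,v)=\sum_{y\ge0}\langle\Lambda T_yu,T_yv\rangle+\eta\langle u,v\rangle.
$$

By (7), this is the form of $\tilde L$ acting on functions $e^{i\xi x}u(y)$. Put $E(v)^2=\operatorname{Re}\mathfrak a(v,v)$. Applying (6), in particular to horizontal and vertical differences, gives

$$
|\mathfrak a(u,v)|\le CE(u)E(v),\qquad\xi\|v\|\le CE(v),\qquad\max_{t\le\sigma}|v(t)-v(0)|\le CE(v). \tag{10}
$$

Now let $u(y)$ be the expectation of $\rho^{-n}e^{in\xi}$, where $n$ is the first boundary node visited by the walk from $iy$, counting time zero. Walks killed earlier contribute zero. Then $u(0)=1$, and $u$ is square-summable by Lemma 3. The function $\rho^{-x}e^{i\xi x}u(y)$ is harmonic for the killed walk when $y>0$, and its Laplacian at $0$ is $d_0\psi(\xi)$. Hence

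$$
\mathfrak a(u,v)=d_0\psi(\xi)\,\overline{v(0)}\quad\text{for all }v. \tag{11}
$$

We compare $u$ with $u_0(y)=e^{-\xi y}$. Taylor expansion gives

$$
T_yu_0=e^{-\xi y}\big(\mathbf 1+i\xi\zeta+O(\tau\xi)\big).
$$

Since $\Lambda\mathbf 1=\Lambda^T\mathbf 1=\mathbf 0$ and $\eta=O(\tau^2\xi^2)$, it follows that

$$
\mathfrak a(u_0,u_0)=\frac\xi2\big(\lambda+O(\tau)\big), \tag{12}
$$

$$
\mathfrak a(u_0,v)=i\xi\sum_{y\ge0}e^{-\xi y}\langle\Lambda\zeta,T_yv\rangle+O\big(\tau\sqrt\xi\,E(v)\big). \tag{13}
$$

Suppose that $v(0)=0$, and extend $v$ by zero to the negative integers. By (10), including the terms $-\sigma\le y<0$ changes the sum in (13) by $O(E(v))$. The enlarged sum factors as

$$
\Big(\sum_{y\ge0}e^{-\xi y}\,\overline{v(y)}\Big)\Big(\sum_{z\in\mathcal B}(\Lambda\zeta)_z\,e^{\delta\operatorname{Re}z-i\xi z}\Big).
$$

The first factor is $O(\xi^{-3/2}E(v))$ by (10). The second is $\mathbf 1^T\Lambda\zeta-i\xi\,\zeta^T\Lambda\zeta+O(\tau\xi)$, which is $O(\tau\xi)$ by balance and (5). Since $\xi\le\tau\sqrt\xi$, we conclude that

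$$
|\mathfrak a(u_0,v)|\le C\tau\sqrt\xi\,E(v)\quad\text{whenever }v(0)=0.
$$

Take $v=u_0-u$. By (11), $E(v)^2=\operatorname{Re}\mathfrak a(u_0,v)$, so $E(v)\le C\tau\sqrt\xi$. Equations (10)–(12) now give

$$
d_0\psi(\xi)=\mathfrak a(u_0,u_0)-\mathfrak a(v,u_0)=\frac\xi2\big(\lambda+O(\tau)\big).
$$

This proves (9). ∎

### B. The bias survives truncation

Let $w=\lceil14\delta^{-1}\log(1/\delta)\rceil$. The *plate* is obtained by merging with the hub all nodes outside the box $|x|\le2w$, $0\le y\le w$, and discarding loops. Each cycle that meets the box splits into cycles that are no longer, so the plate belongs to $\mathcal C_\ell$. We call its boundary nodes $-2w,\dots,2w$ *terminals*, and the other nodes of the box *interior nodes*.

For $-2w\le x\le2w+1$, eliminate the interior nodes and all terminals less than $x$. Let $Y_x$ be the resulting diagonal entry at the hub. The sequence $Y_x$ is nonincreasing, and $Y_{2w+1}=0$. For $x\le2w$, define in the same reduced graph

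$$
g_x=\frac{\text{weight from the hub to }x}{\text{weight from }x\text{ to the hub}}.
$$

Reversing the plate preserves $Y_x$ and replaces $g_x$ by $1/g_x$.

**Lemma 5.** *The plate has the following properties.*

1. *$c\delta^2\le g_x\le C\delta^{-2}$ for every terminal $x$.*
2. *$g_x\asymp\delta^\beta$ for $|x|\le w$.*
3. *$Y_{-w}\ge c\delta^{-26}$ and $Y_{w+1}\le C\delta^{27}$.*

*Proof.* Let $p_x$ be the probability that the walk from $x$ in the plate reaches the hub before visiting $\{x,\dots,2w\}$ at a positive time. Define $\hat p_x$ for the reversal. The two weights defining $g_x$ are $d_x\hat p_x$ and $d_xp_x$, so $g_x=\hat p_x/p_x$. The first step can lead to the hub, so $p_x$, $\hat p_x$, $p$ and $\hat p$ all lie in $[c\delta^2,1]$. This proves the first property.

For $|x|\le w$, the difference $|p_x-p|$ is at most the probability that the half-plane walk from $x$ leaves the box before being killed. By Lemma 3, this is at most

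$$
C\delta^{-2}\sum_{|z-x|>w}e^{-\delta|z-x|}\le C\delta^{-4}e^{-\delta w/2}\le C\delta^3.
$$

Thus $p_x\asymp p$, and likewise $\hat p_x\asymp\hat p$. The second property follows from Lemma 4.

Finally, $Y_x$ is the sum of the reduced weights from the hub to the remaining terminals, and the weight to $x'$ is at most $d_{x'}$. Hence

$$
Y_{-w}\ge d_{-w}\hat p_{-w}\ge c\delta^2\rho^{-2w},\qquad Y_{w+1}\le\sum_{x>w}d_x\le C\delta^{-1}\rho^{2w}.
$$

Since $\rho^{2w}\le\delta^{28}$, the third property follows. ∎

### C. Large cliques separate time scales

Replacing a node by a large clique slows it down. We next show that an order of elimination can be turned into a hierarchy of clique sizes, for which resistances can be computed one block at a time. Constants in this subsection are absolute.

Let $\mathcal G\in\mathcal C_\ell$ have $m\ge2$ nodes, partitioned into nonempty blocks $\mathcal V_0,\dots,\mathcal V_q$, where $\mathcal V_q=\{o\}$ is a single node. For $\nu<q$, let $H_\nu$ be the $m\times|\mathcal V_\nu|$ matrix that equals the identity on $\mathcal V_\nu$, vanishes on later blocks, and makes $LH_\nu$ vanish on earlier blocks. Its entries are hitting probabilities, so they lie in $[0,1]$. Define

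$$
D_\nu=H_\nu^TLH_\nu,\qquad X_\nu=2\int_0^\infty e^{-sD_\nu}e^{-sD_\nu^T}ds,\qquad Z=\sum_{\nu<q}H_\nu X_\nu H_\nu^T. \tag{14}
$$

The matrix $D_\nu$ is the diagonal block on $\mathcal V_\nu$ after the earlier blocks have been eliminated. We verify below that its symmetric part is positive definite. Thus $D_\nu X_\nu+X_\nu D_\nu^T=2I$, and $X_\nu=D_\nu^{-1}$ whenever $D_\nu$ is symmetric.

**Lemma 6.** *Suppose that $\mathcal G$ is a sum of $W$ unit-weight cycles of length at most $\ell$, with repetitions allowed. Let $\chi$ be the ratio of its largest and smallest positive edge weights. Then there is a unit-weight graph in $\mathcal C_\ell$ whose $N'$ nodes include those of $\mathcal G$, such that*

$$
\log N'\le C\big(q\log(m\chi)+\log W\big)
$$

*and whose effective resistances satisfy*

$$
\tfrac12\,\mathbf b^TZ\mathbf b\le r_{k,j}\le3\,\mathbf b^TZ\mathbf b
$$

*for all nodes $k,j$ of $\mathcal G$. The same bounds hold for a weighted graph obtained by attaching an undirected clique at each node of $\mathcal G$.*

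*Proof.* A real vector $\mathbf h$ vanishing at $o$ satisfies

$$
\mathbf h^TL\mathbf h=\frac12\sum_{k,j}a_{k,j}(h_k-h_j)^2\ge\frac{a_{\min}}{2m^2}\|\mathbf h\|^2,
$$

as one sees by summing along paths to $o$. Hence the symmetric part of $D_\nu$ is at least $a_{\min}I/(2m^2)$, and $\|X_\nu\|\le2m^2/a_{\min}$. Since $\|H_\nu\|\le m$ and $\|L\|\le2ma_{\max}$,

$$
\|Z\|\le2m^5/a_{\min},\qquad\|LZ\|\le4m^6\chi.
$$

For $k\ne j$, the earliest block $\mathcal V_\nu$ containing either node has $\|H_\nu^T\mathbf b\|\ge1$. Also $X_\nu\succeq I/\|D_\nu\|$ and $1\le a_{\min}\le a_{\max}\le W$. Therefore

$$
\mathbf b^TZ\mathbf b\ge1/(2m^3W). \tag{15}
$$

By the definition of $H_\nu$, the matrix $LZ$ is block lower triangular. Its diagonal blocks are $D_\nu X_\nu$ for $\nu<q$, each with symmetric part $I$, and zero for $\nu=q$. Let $M$ be diagonal with entries $\mu_v=tK^\nu$ for $v\in\mathcal V_\nu$, where $t$ and $K$ are large integers. In $M^{-1/2}LZM^{1/2}$, every entry below the diagonal blocks is reduced by a factor of at least $\sqrt K$. Moreover, $\mathbf y\perp M^{1/2}\mathbf 1$ implies $y_o^2\le m\|\mathbf y\|^2/K$. Choosing $K=\lceil(m\chi)^C\rceil$ therefore ensures that

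$$
\big|\mathbf y^TM^{-1/2}LZM^{1/2}\mathbf y-\|\mathbf y\|^2\big|\le\tfrac14\|\mathbf y\|^2\quad\text{for real }\mathbf y\perp M^{1/2}\mathbf 1. \tag{16}
$$

Enlarge each node $v$ to an undirected unit-weight clique on $\mu_v$ nodes. For the unit-weight version, take $t\ge W$ and reroute the $W$ cycles through the corresponding cliques so that they are node-disjoint. For the weighted version, leave the cycles in place. Write the new Laplacian as $\mathsf L=\mathsf L_1+\mathsf L_2$, where $\mathsf L_1$ comes from the cliques and $\mathsf L_2$ from the cycles.

Let $J$ be the $N'\times m$ indicator matrix of the cliques, and put $\Pi_1=I-JM^{-1}J^T$. In both versions,

$$
J^TJ=M,\qquad J^T\mathsf LJ=L,\qquad\mathsf L_1J=0,\qquad\mathsf L_1\succeq t\Pi_1,
$$

and each of $\mathsf L_2$, $\mathsf LJ$ and $J^T\mathsf L$ has norm at most $2mW$.

The symmetric part of $\mathsf L_2$ is positive semidefinite. Hence $\Pi_1\mathsf L\Pi_1$ has an inverse $\Phi$ on the range of $\Pi_1$, with $\|\Phi\|\le1/t$. Extend $\Phi$ by zero on the orthogonal complement, and set

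$$
J'=J-\Phi\mathsf LJ,\qquad L'=J^T\mathsf LJ',\qquad\mathsf Z=J'ZJ'^T+\mathsf L_1^{\dagger},
$$

where $\dagger$ denotes the pseudoinverse. Both $\|J'-J\|$ and $\|L'-L\|$ are at most $(2mW)^2/t$. Since $\Pi_1\mathsf LJ'=0$, we have $\mathsf LJ'=JM^{-1}L'$, and so

$$
\mathsf L\mathsf Z=JM^{-1}L'ZJ'^T+\Pi_1+\mathsf L_2\mathsf L_1^\dagger.
$$

Using $\|JM^{-1}\|=t^{-1/2}$ and $\|J\|=(tK^q)^{1/2}$, we obtain

$$
\big\|\mathsf L\mathsf Z-JM^{-1}LZJ^T-\Pi_1\big\|\le(mW)^CK^{q/2}/t. \tag{17}
$$

Take $t$ to be a sufficiently large constant power of $mWK^q$. Then the right side of (17) is at most $1/4$, and $N'\le mtK^q$ satisfies the stated bound.

For real $\mathbf x\perp\mathbf 1$, the vector $\mathbf y=M^{-1/2}J^T\mathbf x$ is orthogonal to $M^{1/2}\mathbf 1$, and $\|\mathbf x\|^2=\|\mathbf y\|^2+\|\Pi_1\mathbf x\|^2$. Thus (16) and (17) give

$$
\tfrac12\|\mathbf x\|^2\le\mathbf x^T\mathsf L\mathsf Z\mathbf x\le\tfrac32\|\mathbf x\|^2.
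$$

Let $\mathsf b=\mathbf e_k-\mathbf e_j\in\mathbb R^{N'}$ and $\mathbf x(s)=e^{-s\mathsf L^T}\mathsf b$. Integrating $-\frac d{ds}\mathbf x^T\mathsf Z\mathbf x=2\mathbf x^T\mathsf L\mathsf Z\mathbf x$ and using (1) gives

$$
\tfrac12r_{k,j}\le\mathsf b^T\mathsf Z\mathsf b\le\tfrac32r_{k,j}.
$$

Finally, $|\mathsf b^T\mathsf Z\mathsf b-\mathbf b^TZ\mathbf b|\le(mW)^C/t$. By (15) and the choice of $t$, this is at most $\frac14\mathbf b^TZ\mathbf b$, which proves the lemma. ∎

### D. Effective resistance can grow quadratically along a path

We now have all the parts of the example.

**Theorem 2.** *Fix $\ell\ge3$ and $\varepsilon>0$. For every sufficiently large $N$ there is a unit-weight graph in $\mathcal C_\ell$, with at most $N$ nodes, containing nodes $0,1,\dots,n$ such that $n\ge(\log N)^{2\gamma-\varepsilon}$ and*

$$
r_0(k-j)^2\le r_{k,j}\le Cr_0(k-j)^2\qquad(0\le k,j\le n).
$$

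*Here $r_0>0$ depends on the graph, while $C$ depends only on $\ell$ and $\varepsilon$.*

*Proof.* Choose a cell with $\beta>\max(0,\gamma-\varepsilon/2)$, and put $n=\lfloor\delta^{-2\beta}\rfloor$. Start with an undirected unit-weight path on $0,\dots,n$. Attach a copy of the plate, by its hub, at each of the nodes $1,\dots,n$. Attach one reversed plate at node $n$ as well. Order the nodes in blocks as follows:

1. all interior nodes of all plates, forming $\mathcal V_0$;
2. the path nodes $1,\dots,n$, forming $\mathcal V_1$;
3. for $x=-2w,\dots,2w$ in turn, the $n$ copies of terminal $x$ in the unreversed plates;
4. for $x=-2w,\dots,2w$ in turn, terminal $x$ of the reversed plate;
5. the path node $0$.

We compute the restriction to $\mathcal V_1$ of the matrix $Z$ in (14). The row and column of $Z$ at node $0$ vanish. Let $B$ be the path Laplacian with that row and column deleted, so that $B^{-1}=[\min(k,j)]$. Define

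$$
\Gamma(Y,Y')=(B+YI+Y'\mathbf e_n\mathbf e_n^T)^{-1}.
$$

The block $\mathcal V_0$ contributes nothing on $\mathcal V_1$. The block $\mathcal V_1$ contributes $\Gamma(Y_{-2w},Y_{-2w})$, since $D_1$ is the inverse of this symmetric matrix.

Consider a block $\mathcal V_\nu$ of terminals, and eliminate all earlier blocks except $\mathcal V_1$. This can be done separately in each plate. The resulting principal submatrix on $\mathcal V_1\cup\mathcal V_\nu$ has the form

$$
\begin{bmatrix}\Gamma^{-1}&-\alpha U\\-\alpha'U^T&d'I\end{bmatrix}. \tag{18}
$$

For terminal $x$ in the unreversed plates, $\Gamma=\Gamma(Y_x,Y_{-2w})$, $U=I$ and $\alpha/\alpha'=g_x$. For terminal $x$ in the reversed plate, $\Gamma=\Gamma(0,Y_x)$, $U=\mathbf e_n$ and $\alpha/\alpha'=1/g_x$.

The rows of $H_\nu$ on $\mathcal V_1$ form the matrix $\alpha\Gamma U$. Also $D_\nu=d'I-\alpha\alpha'U^T\Gamma U$ is symmetric, so $X_\nu=D_\nu^{-1}$. Let $\Gamma_+$ be the upper left block of the inverse of (18). It is obtained from $\Gamma$ by replacing the argument $Y_x$ with $Y_{x+1}$, and block inversion gives

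$$
\Gamma_+-\Gamma=\alpha\alpha'\,\Gamma UD_\nu^{-1}U^T\Gamma\succeq0.
$$

The contribution of $\mathcal V_\nu$ is therefore $(\alpha/\alpha')(\Gamma_+-\Gamma)$. Thus $Z=Z'+Z''$ on $\mathcal V_1$, where

$$
Z'=\Gamma(Y_{-2w},Y_{-2w})+\sum_xg_x\big(\Gamma(Y_{x+1},Y_{-2w})-\Gamma(Y_x,Y_{-2w})\big),
$$

$$
Z''=\sum_xg_x^{-1}\big(\Gamma(0,Y_{x+1})-\Gamma(0,Y_x)\big).
$$

We bound $Z'$ in the semidefinite order by Lemma 5 and telescoping. The initial term and the terms with $x<-w$ total at most $C\delta^{-2}Y_{-w}^{-1}I\preceq C\delta^{24}I$. The terms with $|x|\le w$ total at most $C\delta^\beta B^{-1}$. Since $\|B^{-1}\|\le n^2\le\delta^{-4}$, the resolvent identity bounds the terms with $x>w$ by

$$
C\delta^{-2}Y_{w+1}\|B^{-1}\|^2I\preceq C\delta^{17}I.
$$

Consequently, with the coordinate at node $0$ omitted from $\mathbf b$,

$$
0\le\mathbf b^TZ'\mathbf b\le C\delta^\beta|k-j|. \tag{19}
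$$

For $Z''$, put $\mathbf v=B^{-1}\mathbf e_n=(1,\dots,n)^T$ and $s_x=1/(1+nY_x)$. The Sherman–Morrison formula gives $\Gamma(0,Y_x)=B^{-1}-(1-s_x)\mathbf v\mathbf v^T/n$. Hence

$$
Z''=\frac{\mathbf v\mathbf v^T}{n}\sum_xg_x^{-1}(s_{x+1}-s_x).
$$

By Lemma 5, $s_{-w}\le C\delta^{26}$ and $1-s_{w+1}\le C\delta^{25}$. The terms with $|x|\le w$ therefore sum to order $\delta^{-\beta}$, and the others to $O(\delta^{23})$. Since $\delta^{-\beta}/n\asymp\delta^\beta$, combining this with (19) gives

$$
\mathbf b^TZ\mathbf b\asymp\delta^\beta(k-j)^2\qquad(0\le k,j\le n). \tag{20}
$$

It remains to apply Lemma 6. The graph has $q=O(w)$ and $m=O(nw^2)$. Its positive weights lie between $c\delta^2\rho^{4w}$ and $C\rho^{-4w}$, so $m\chi\le\delta^{-C}$. All cycle weights become integers after multiplication by a fixed integer multiple of $(P(P-1))^{4w+2\sigma+2}$. This divides $Z$ by the same number, preserves $\chi$, and gives $\log W=O(w\log P)$.

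Lemma 6 now produces a unit-weight graph with the required resistances, and with

$$
\log N'\le Cw\log P\le CP\log^2P.
$$

Take $P=\lfloor\log N/(\log\log N)^3\rfloor$. For large $N$ we have $N'\le N$ and $n=(\log N)^{2\beta-o(1)}\ge(\log N)^{2\gamma-\varepsilon}$. ∎

Theorems 1 and 2 combine to give our main result.

**Theorem 3.** *Fix $\ell\ge3$, and take suprema over the graphs in $\mathcal C_\ell$ with between $2$ and $N$ nodes. As $N\to\infty$,*

$$
\sup\Delta(\mathcal G)=(\log N)^{2-4/\ell+o(1)},
$$

$$
\sup\max_{k\ne j}\frac{r_{k,j}}{R_{k,j}}=(\log N)^{1-2/\ell+o(1)},\qquad
\sup\max_{k\ne j}\frac{R_{k,j}}{r_{k,j}}=(\log N)^{1-2/\ell+o(1)}.
$$

*The same formulas hold if only unit-weight graphs are allowed.*

*Proof.* Every positive multiple of $R$ is a metric, so

$$
\Delta(\mathcal G)\le\max(r/R)\,\max(R/r). \tag{21}
$$

Theorem 1 therefore gives all three upper bounds. For the graph of Theorem 2, the triangle inequality for an approximating metric gives

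$$
r_0n^2\le r_{0,n}\le\Delta(\mathcal G)\sum_{k=1}^nr_{k-1,k}\le C\Delta(\mathcal G)\,r_0n.
$$

Thus $\Delta(\mathcal G)\ge c(\log N)^{2\gamma-\varepsilon}$. Each factor in (21) is at most $C(\log N)^{\gamma+\varepsilon}$, so each must be at least $c(\log N)^{\gamma-2\varepsilon}$. Since $\varepsilon>0$ is arbitrary, the lower bounds follow. ∎

In particular, the square root in [2, Theorem 3] cannot be improved even on $\mathcal C_3$.

**Corollary 1.** *For every $\alpha>1/2$ and $A\ge1$, there is a unit-weight graph in $\mathcal C_3$ on which no metric $\mathrm d$ satisfies $\mathrm d\le r^\alpha\le A\,\mathrm d$.*

*Proof.* In Theorem 2, $r_{0,n}^\alpha\big/\sum_kr_{k-1,k}^\alpha\ge cn^{2\alpha-1}$, which is unbounded. ∎

If weights are allowed, an arbitrarily small asymmetry is enough.

**Corollary 2.** *For every $\varepsilon>0$ and arbitrarily large $n$, there is a weighted graph in $\mathcal C_3$ with $a_{k,j}\le(1+\varepsilon)a_{j,k}$ for all pairs of nodes, containing a path of unit-weight undirected bridges on $0,\dots,n$ along which*

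$$
R_{k,j}=|k-j|,\qquad r_{k,j}\asymp\frac{(k-j)^2}{\sqrt n}.
$$

*The implied constants depend only on $\varepsilon$.*

*Proof.* We may take $\varepsilon$ rational. Replace a cell $\Lambda$ for $\ell=3$ by $(1+\varepsilon)\Lambda+\Lambda^T$. This preserves $\zeta^T\Lambda\zeta=0$ and replaces $\lambda$ by $(1+\varepsilon)\lambda+\bar\lambda$. Thus (5) holds with some $\beta\in(0,1)$, which is all that the derivation of (20) requires. The bound on opposite edge weights survives addition, merging and reversal.

Apply the weighted version of Lemma 6, then undo the common rescaling of the weights. The path edges remain bridges, and $\delta^\beta\asymp n^{-1/2}$. ∎

**Remark 1.** In [2, Fig. 4], an edge lying on no simple connection between two nodes changes their resistance from $2$ to $16/9$. Corollary 2 shows that subgraphs attached at single nodes can change resistances by unbounded factors in both directions, even when the whole graph is balanced and nearly undirected.

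## V. Conclusions

For connected graphs built from cycles of length at most a fixed $\ell\ge3$, the worst-case distortion of directed effective resistance from a metric is $(\log N)^{2-4/\ell+o(1)}$. The electrical resistance of the symmetrized graph attains this exponent, so no other choice of metric, and no other undirected network with nonnegative weights, achieves a smaller one. Directed triangles already rule out every power of the resistance above $1/2$.

We have determined the exponents but not the lower-order factors. Our examples also rely on very large cliques, and we do not know whether the same exponents hold for unit-weight graphs of bounded degree.
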